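# Superexponential Error Convergence in Data Classification with Random Features: The Exact Speed in the Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a low-noise condition, a classifier built from $M$ optimized random features (RFs) and $N$ labeled examples is known to reach an expected excess error that is exponentially small in both $M$ and $N$. The speed in $N$ is optimal. We show that the speed in $M$ is not, and we determine the true one. For the Gaussian kernel on $D$-dimensional data, we give an algorithm with error at most $Ce^{-cN}+\exp(-cM^{3D/(3D-2)})$. On every task satisfying our assumptions, no choice of coefficients improves the second term except for the constant $c$. Hence $\Theta(N^{1-2/(3D)})$ features are necessary and sufficient to retain exponential convergence in $N$. We also find how the speed depends on the size of the coefficients and on the kernel. The upper bound uses sample compression for zero sets of entire functions, and the lower bound uses a Fatou–Bieberbach map.

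## 1. Introduction

*Background.* — Random features (Rahimi and Recht, 2007) replace a kernel expansion over $N$ examples by a shorter sum
$$\hat f_{v,\alpha}(x)=\sum_{m=0}^{M-1}\big(\alpha_{2m}\cos(v_m\cdot x)+\alpha_{2m+1}\sin(v_m\cdot x)\big),\tag{1}$$
in which the frequencies $v_m\in\mathbb R^D$ are drawn independently and only $\alpha$ is learned. The basic question is how small $M$ can be without losing the learning rate of the full kernel method. For regression at the rate $N^{-1/2}$, for example, $O(\sqrt N\log N)$ features suffice (Rudi and Rosasco, 2017).

For classification under a strong low-noise condition, the rate to be preserved is $e^{-cN}$ (Koltchinskii and Beznosova, 2005; Pillaud-Vivien et al., 2018). Yashima et al. (2021) obtained this rate with RFs, conditionally on a successful draw of the features. Yamasaki and Sonoda (2021) included the draw in the expected error. With the optimized RFs of Bach (2017), which they sample by a quantum algorithm, they reach excess error $\epsilon$ using $N=O(\log(1/\epsilon))$ examples and $M=O(\log(1/\epsilon))$ features. Their error thus converges exponentially in $M$ as well as in $N$.

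*Problem and results.* — These two bounds call for as many features as examples, up to a constant, although the purpose of RFs is to have $M\ll N$. We therefore ask whether exponential convergence in $M$ is the true speed. Our answer is as follows.

1. (Eqs. (3) and (4)) For the Gaussian kernel, the true speed is $\exp(-\Theta(M^{3D/(3D-2)}))$. Equivalently, the required number of RFs is $\Theta((\log(1/\epsilon))^{1-2/(3D)})$. The lower bound holds for each individual task, even if the learner knows the data distribution.

2. (Eq. (5)) If a fixed margin must be reached with $\|\alpha\|_2\le e^b/\sqrt M$, the speed is $\exp(-\Theta(Mb^{2/3}))$ until it saturates at the value above. Exponential convergence in $M$ is exactly the regime of bounded $b$.

3. (Theorem 2) The speed is governed by the tail of the frequency distribution. To preserve exponential convergence in $N$, the product Cauchy kernel requires $\Theta(N^{1-1/(2D)})$ features, and Matérn kernels require $\Theta(N/\log N)$.

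*Relation to earlier work.* — The bounds of Bach (2017) and Yamasaki and Sonoda (2021) rest on concentration of an empirical operator, which makes $M$ linear in the logarithm of the inverse failure probability. The multidimensional approximation theory of Ming and Yu (2026) and the random sampling inequalities of Bass and Gröchenig (2013) have the same dependence. For $D=1$, the bound of Ming and Yu (2025, Corollary 2.6) on the expected approximation error gives, by Markov's inequality, a failure probability $\exp(-cM\log M)$. We obtain $\exp(-\Theta(M^3))$ in that case, and a superexponential speed in every dimension.

On the negative side, Kozma and Oravecz (2003) showed that a sparse trigonometric polynomial with only high frequencies has a zero in every ball of a given size. That mechanism yields the lower bound $\exp(-CM^3)$. Our results show that it is sharp only for $D=1$; in higher dimensions there is a far more likely way to fail.

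## 2. Setting of Classification with Random Features

Let $(X,Y)\in\mathbb R^D\times\{-1,+1\}$ have distribution $\rho$, and let $\rho_{\mathcal X}$ be the law of $X$, with support $\mathcal X_\rho$. We observe $N$ independent examples $(x_t,y_t)$. Write
$$f^*(x)=\mathbb E[Y|X=x],\qquad s=\operatorname{sign}f^*,\qquad \mathcal R(f)=\Pr\{\operatorname{sign}f(X)\ne Y\},\qquad \mathcal R^*=\mathcal R(f^*),$$
with $\operatorname{sign}0=0$. Unless stated otherwise, the kernel is $K(x,x')=\exp(-\gamma|x-x'|^2)$. Its reproducing kernel Hilbert space is $\mathcal F$, and its spectral distribution $\tau$ is Gaussian.

We make the following assumptions.

1. The set $\mathcal X_\rho$ lies in a known closed cube $Q$.
2. On some ball of radius $2r_0$, with $0<r_0\le1$, the measure $\rho_{\mathcal X}$ dominates a positive multiple of Lebesgue measure.
3. The low-noise condition $|f^*(X)|>\delta$ holds almost surely, for some $\delta>0$.
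4. On $\mathcal X_\rho$, the function $f^*$ agrees with an element of $\mathcal F$.

These hold in the setting of Yamasaki and Sonoda (2021) whenever $\mathcal X_\rho$ has an interior point. Assumption 2 is used only for lower bounds. Since $f^*$ is Lipschitz with constant $\sqrt{2\gamma}\|f^*\|_{\mathcal F}$, points of $\mathcal X_\rho$ with opposite values of $s$ are at distance at least $\Delta=2\delta/(\sqrt{2\gamma}\|f^*\|_{\mathcal F})$.

For a fixed $\lambda>0$, optimized RFs are drawn from $q^*_\lambda\,d\tau$, where
$$q_\lambda^*(v)=\frac{\langle\varphi_v,(\Sigma+\lambda)^{-1}\varphi_v\rangle_{L^2(\rho_{\mathcal X})}}{d(\lambda)},\qquad \varphi_v(x)=e^{iv\cdot x}.$$
Here $\Sigma$ is the integral operator of $K$, and $d(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}$. Since $0\preceq\Sigma\preceq1$, the numerator lies in $[1/(1+\lambda),1/\lambda]$. Thus the Lebesgue density $p$ of the frequencies satisfies
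$$C^{-1}e^{-C|v|^\beta}\le p(v)\le Ce^{-|v|^\beta/C}\tag{2}$$
with $\beta=2$. We use nothing else about $p$, so the results also cover conventional RFs drawn from $\tau$.

The positive constants $c,C$ may change from line to line. They may depend on $D$, $\rho$, $p$, $Q$ and the partition of unity chosen below, but not on $M$, $N$, $b$ or the parameters $k,\ell,V$ of the proofs. We write $B_r$ for the closed ball of radius $r$ about $0$ in $\mathbb R^D$, and $\widetilde\nu(v)=\int e^{iv\cdot x}d\nu(x)$ for the Fourier transform of a measure or density.

## 3. Main Results

Section 3.1 describes the algorithm. Section 3.2 states its error bound, the matching lower bound, and the ideas of the proofs.

### 3.1 Algorithm

Let $H$ be the real Sobolev space $H^D(Q)$, which embeds continuously in $C(Q)$. Fix finitely many nonnegative functions $\omega_j\in H$ that sum to $1$ on $Q$ and have supports of diameter less than $\Delta$. Tensor-product B-splines of degree $D$ are one choice.

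> **Algorithm 1.** Classification by local voting and weakly regularized fitting.
>
> **Input:** the number $M$ of RFs, $N$ labeled examples, and a parameter $b>0$.
>
> 1. Draw $v_0,\dots,v_{M-1}$ independently from $p$.
> 2. Set $g=\sum_j\operatorname{sign}\big(\sum_ty_t\,\omega_j(x_t)\big)\,\omega_j$.
> 3. Let $\alpha\in\mathbb R^{2M}$ minimize $\|g-\hat f_{v,\alpha}\|_H^2+e^{-2b}M\|\alpha\|_2^2$.
> 4. **Return** $\hat f_{v,\alpha}$.

*Voting.* — Step 2 is a standard local majority vote. It removes the label noise before the features are used, so that the regularization in Step 3 can be extremely weak.

*Fitting.* — Step 3 is a linear system of size $2M$. Regression in a norm stronger than $L^2$, also used by Ming and Yu (2026), gives uniform control of the residual.

### 3.2 Generalization Property and Runtime

**Theorem 1 (Informal. Exact speed of convergence in $M$).** *For large $M$ and $b\ge M^{3/(3D-2)}$, Algorithm 1 achieves*
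$$\mathbb E[\mathcal R(\hat f_{v,\alpha})-\mathcal R^*]\le Ce^{-cN}+\exp\big(-cM^{\frac{3D}{3D-2}}\big).\tag{3}$$
*Every rule for choosing $\alpha$ has*
$$\mathbb E[\mathcal R(\hat f_{v,\alpha})-\mathcal R^*]\ge\exp\big(-CM^{\frac{3D}{3D-2}}\big).\tag{4}$$
*For large $M$ and $b$, the probability that no $\alpha$ with $\|\alpha\|_2\le e^b/\sqrt M$ gives $s\hat f_{v,\alpha}\ge1/2$ on $\mathcal X_\rho$ is*
$$\exp\Big(-\Theta\big(M\min\{b^{2/3},M^{\frac2{3D-2}}\}\big)\Big).\tag{5}$$

The formal statement, which covers other kernels, is Theorem 2 at the start of the Appendices.

*Advantage in terms of the number of features.* — The following numbers of RFs are necessary and sufficient for an expected excess error $e^{-\Omega(N)}$.

| Kernel | Tail of $p$ | Required $M$ |
|---|---|---|
| Gaussian | Gaussian | $\Theta(N^{1-2/(3D)})$ |
| Product Cauchy | exponential | $\Theta(N^{1-1/(2D)})$ |
| Matérn, including Laplace | polynomial | $\Theta(N/\log N)$ |

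For the Gaussian kernel, this is $N^{1/3}$ on the line and $N^{2/3}$ in the plane.

Equation (5) explains why bounded coefficients lead only to an exponential speed. If $\|\hat f_{v,\alpha}-f^*\|_\infty\le\delta/2$ with $\|\alpha\|_2=O(M^{-1/2})$, then dividing $\alpha$ by $\delta$ gives margin $1/2$ with $b=O(1)$. Such an approximation therefore fails to exist with probability at least $e^{-CM}$.

With B-splines, the inner products in Step 3 have closed forms. Algorithm 1 then uses $M$ calls to the feature sampler and $O(N+M^3)$ operations on real numbers. The saving is in features and sampler calls. We claim no saving in bit complexity, because the coefficients can have order $b$ digits. Also, $D$ is fixed, the constants may grow rapidly with it, and the features are drawn once without rejection.

*Proof techniques.* — The proof has four steps.

- If the fit fails, its residual defines an entire function of exponential type that is not small near the origin but nearly vanishes at half of the frequencies. See Appendix A.

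- On $B_V$, such a function behaves like a polynomial of degree $O(V)$. We show that $O(V^D\ell^{D-1})$ of the sampled frequencies confine its other sampled near-zeros to a set of volume $O(V^{D+1}e^{-\ell})$. A Gaussian frequency leaves $B_V$ with probability $e^{-\Theta(V^2)}$. Taking $\ell\asymp V^2$ gives $M\asymp V^{3D-2}$ and a failure probability $e^{-cMV^2}$. See Appendix B.

- For the converse, we need a hypersurface along which interpolation of degree $n$ by band-limited functions costs only $e^{O(n)}$. Ordinary polynomial interpolation along a hyperplane would lose a logarithm in this exponent. We obtain a suitable hypersurface from a Fatou–Bieberbach map, and show that the Fourier transform of a nonnegative bump vanishes on it. See Appendix C.

- When all frequencies fall near a grid on a dilate of this hypersurface, we correct a convolution power of the bump to a probability measure that annihilates every feature. No function (1) can then keep a strict sign on the ball of Assumption 2. See Appendix D.

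## 4. Conclusion

We have determined, up to constants in the exponent, how fast the expected classification error can converge in the number of random Fourier features under the low-noise condition. For the Gaussian kernel the speed is $\exp(-\Theta(M^{3D/(3D-2)}))$, so sublinearly many features preserve exponential convergence in $N$. The power of $M$ is set by the dimension and the spectral tail. Optimizing the feature distribution at a fixed $\lambda$ can change only the constants, whereas relaxing the bound on the coefficients changes the power itself.

## Appendices

Appendices A and B prepare the upper bound, and Appendices C and D prepare the lower bound. Appendix E combines them to prove the theorem below.

We allow two kinds of frequency density. If $p$ satisfies (2) for some $\beta>0$, put
$$\theta=\frac\beta{1+\beta},\qquad\Lambda(M,b)=\big(\min\{b,\,M^{1/(D-\theta)}\}\big)^{\theta}.$$
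If $p$ has *polynomial tails*, meaning $C^{-1}(1+|v|)^{-C}\le p(v)\le C(1+|v|)^{-D-1/C}$, put
$$\Lambda(M,b)=\log\min\{b,M\}.$$
Assumption 4 may now be weakened to continuity of $f^*$ on $\mathcal X_\rho$. In that case $\Delta$ is any positive lower bound on the distance between the two classes.

**Theorem 2 (Exact speed of convergence in $M$).** *There are $c,C>0$ such that the following hold for all $M,b\ge C$ and $N\ge1$.*

1. *Algorithm 1 returns $\|\alpha\|_2\le Ce^b/\sqrt M$. It achieves $s\hat f_{v,\alpha}\ge1/2$ on $\mathcal X_\rho$ except with probability at most $Ce^{-cN}+e^{-cM\Lambda(M,b)}$.*
2. *With probability at least $e^{-CM\Lambda(M,\infty)}$, every $\alpha\in\mathbb R^{2M}$ has $\mathcal R(\hat f_{v,\alpha})-\mathcal R^*\ge c/M$.*
3. *With probability at least $e^{-CM\Lambda(M,b)}$, every $\alpha$ with $\|\alpha\|_2\le e^b/\sqrt M$ has $\rho_{\mathcal X}\{s\hat f_{v,\alpha}<1/2\}\ge c/M$.*
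4. *Every learner has expected excess error at least $\frac\delta2\,(\mathbb E[1-|f^*(X)|])^N$, either on $\rho$ or on $\rho$ with its labels reversed.*

For $\beta=2$ we have $\theta=2/3$, and parts 1–3 give Theorem 1. Part 4 is the usual two-point bound. For the Gaussian kernel its base is positive, since an element of $\mathcal F$ is analytic and vanishes at infinity, and so cannot equal $\pm1$ on a ball.

## Appendix A. Reduction of classification error to near-zeros of entire functions

**Proposition 3.** *There is a finite set $U\subset\mathbb R^D$, independent of $M,N,b$, with the following property. Outside an event of probability at most $Ce^{-cN}$, either Algorithm 1 achieves $s\hat f_{v,\alpha}\ge1/2$ on $\mathcal X_\rho$, or there are $u\in U$ and an entire function $F$ on $\mathbb C^D$ with*
$$|F(z)|\le e^{C(1+|z|)},\qquad|F(u)|\ge1,\qquad\#\{m:|F(v_m)|\le Ce^{-b}\}\ge M/2.\tag{6}$$

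**Proof.** If $\mathbb E\omega_j(X)=0$, then $\omega_j$ vanishes on $\mathcal X_\rho$, and we set $s_j=0$. Otherwise $s$ takes a single value $s_j$ on $\mathcal X_\rho\cap\operatorname{supp}\omega_j$, and $s_j\mathbb E[Y\omega_j(X)]\ge\delta\,\mathbb E\omega_j(X)>0$. By Hoeffding's inequality, except with probability $Ce^{-cN}$, the function $g$ equals the deterministic function $g^*=\sum_js_j\omega_j$. Note that $g^*=s$ on $\mathcal X_\rho$.

Choose $c_1>0$ so that $\|h\|_H^2\le2c_1$ implies $\sup_Q|h|\le1/2$. Finite sums of exponentials are dense in the complexification of $H$, as one sees by extending to a larger cube and taking Fourier series. Fix $g_0=\sum_{u\in U}a_u\varphi_u$ with $\|g^*-g_0\|_H\|g^*\|_H\le c_1$.

Put $r=g-\hat f_{v,\alpha}$ and $F(z)=\langle r,\varphi_z\rangle_H$, with the inner product extended bilinearly. The normal equations of Step 3 read
$$F(v_m)=e^{-2b}M(\alpha_{2m}+i\alpha_{2m+1}).$$
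Together with comparison to $\alpha=0$, they give
$$\langle r,g\rangle_H=\|r\|_H^2+e^{-2b}M\|\alpha\|_2^2\le\|g\|_H^2.\tag{7}$$
Hence $M^{-1}\sum_m|F(v_m)|^2\le e^{-2b}\|g\|_H^2$, which implies the third condition in (6). The first follows from $\|r\|_H\le\|g\|_H\le C$ and $\|\varphi_z\|_H\le e^{C(1+|z|)}$.

Suppose that $g=g^*$ and that the margin $1/2$ is not achieved. Then $\langle r,g^*\rangle_H\ge\|r\|_H^2>2c_1$, so $|\sum_ua_uF(u)|\ge c_1$. Thus $|F(u)|\ge c$ for some $u\in U$. Multiplying $F$ by a constant gives (6). ∎

## Appendix B. Sample compression for near-zeros

Let $\mathbb P=\{z\in\mathbb C^D:\max_i|z_i|\le4\}$. For an integer $k\ge1$, let $\mathcal E_k$ be the set of entire functions $F$ with $|F|\le1$ on $\mathbb P$ and $|F(0)|\ge e^{-k}$. We start with a classical estimate of Cartan type.

**Lemma 4.** *If $F\in\mathcal E_k$ and $\ell\ge1$, then $\operatorname{vol}\{z\in B_1:|F(z)|<e^{-5k\ell}\}\le Cke^{-\ell}$.*

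**Proof.** Fix a real unit vector $w$ and let $f(\zeta)=F(\zeta w)$. By Jensen's formula, $f$ has at most $2k$ zeros $\zeta_j$ in $|\zeta|<2$. Divide $f$ by the Blaschke factors $2(\zeta-\zeta_j)/(4-\bar\zeta_j\zeta)$. The quotient has no zeros in this disc, has modulus at most $1$ there, and has modulus at least $e^{-k}$ at $0$. By Harnack's inequality its modulus is at least $e^{-3k}$ on $|\zeta|\le1$.

On $|\zeta|\le1$, each Blaschke factor has modulus at least $|\zeta-\zeta_j|/3$. So $|f(\zeta)|\ge e^{-3k-2k\ell}\ge e^{-5k\ell}$ unless $\zeta$ is within $3e^{-\ell}$ of some $\zeta_j$. The exceptional part of $[0,1]$ has length at most $12ke^{-\ell}$. Integrate in polar coordinates. ∎

The next lemma is the source of the exponent in Theorem 1.

**Lemma 5 (Compression).** *There is $t_0=t_0(D)$ such that the following holds for every integer $t\ge\max\{k,t_0\}$. Let $F\in\mathcal E_k$, and let $S\subset B_1$ be a finite set on which $|F|\le e^{-3t}$. Then there is $I\subset S$ with*
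$$|I|\le m_0:=3^Dkt^{D-1}$$
*such that every $h\in\mathcal E_k$ with $|h|\le e^{-2t}$ on $I$ satisfies $|h|<e^{-t}$ on $S$.*

**Proof.** Work in the Hardy space of $\mathbb P$, with norm $\|\cdot\|$ and orthonormal basis $(z/4)^{\mathbf j}$. Let $\Pi$ project onto the span of the $(3t)^D$ monomials with $\max_i\mathbf j_i<3t$. By the Cauchy–Schwarz inequality, for $z\in B_1$,
$$|f(z)|\le C\|f\|,\qquad|((1-\Pi)f)(z)|\le Ce^{-3t}\|f\|.\tag{8}$$

Consider the operator $TP=\Pi(FP)$ on the range of $\Pi$. It has norm at most $1$. With the monomials ordered by total degree, it is triangular with diagonal entries $F(0)$. The product of its singular values is therefore at least $e^{-k(3t)^D}$. So at most $k(3t)^D/t=m_0$ of them are smaller than $e^{-t}$. Let $W$ be the span of the corresponding left singular vectors.

For $h\in\mathcal E_k$, let $h_0$ be its orthogonal projection onto $W$. Since $\|h\|\le1$, we can write $\Pi h-h_0=TP$ with $\|P\|\le e^t$. Then
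$$h-h_0=(1-\Pi)h+FP-(1-\Pi)(FP).$$
By (8) and the hypothesis on $F$, we get $|h-h_0|\le Ce^{-2t}$ on $S$.

Take a basis of the space $W|_S$ of restrictions to $S$. Choose a set $I\subset S$ of $\dim W|_S$ points that maximizes the modulus of the evaluation determinant. Cramer's rule gives $\max_S|w|\le m_0\max_I|w|$ for all $w\in W$. If $|h|\le e^{-2t}$ on $I$, it follows that $\max_S|h|\le C(m_0+1)e^{-2t}$. Since $m_0\le(3t)^D$, this is less than $e^{-t}$ for $t\ge t_0$. ∎

We now apply the sample-compression argument of Littlestone and Warmuth (1986).

**Proposition 6.** *Let $V\ge C$ and let $\ell\ge1$ be an integer. Suppose that $M\ge CV^D\ell^{D-1}$ and $b\ge CV\ell$. Then the probability that some $u\in U$ and some $F$ satisfy (6) is at most*
$$C\,3^M\big(\Pr\{|v_0|>V\}+CV^{D+1}e^{-\ell}\big)^{M/4}.$$

**Proof.** Since $U$ is finite, we may fix $u$ and assume $|u|\le V$. Put $z_m=(v_m-u)/(2V)$, $k=\lceil C'V\rceil$ and $t=5k\ell$. Choose $C'$ so that, for every $F$ satisfying (6), the function $F_1(z)=e^{-k}F(u+2Vz)$ lies in $\mathcal E_k$. The hypotheses ensure that $t\ge t_0$, that $m_0\le M/4$, and that $|F_1(z_m)|\le e^{-3t}$ for at least $M/2$ indices.

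Fix a sequence in $\mathcal E_k$ that is dense for the uniform norm on $\mathbb P$. For an index set $I$, let $h_I$ be its first member with $|h_I(z_m)|<e^{-2t}$ for all $m\in I$, or its first member if there is no such function. Thus $h_I$ depends only on $(z_m)_{m\in I}$.

Suppose that (6) holds. Apply Lemma 5 to $F_1$ and to those $z_m\in B_1$ at which $|F_1|\le e^{-3t}$, obtaining an index set $I$. By density, $|h_I(z_m)|<e^{-2t}$ for $m\in I$. Hence there is a set $J$ of at least $M/4$ indices, disjoint from $I$, such that every $m\in J$ satisfies
$$|z_m|>1\quad\text{or}\quad|h_I(z_m)|<e^{-t}.$$

For fixed $I$ and $J$, these events are independent conditionally on $(z_m)_{m\in I}$. The density of $z_m$ is at most $CV^D$, and $|z_m|>1$ implies $|v_m|>V$. By Lemma 4, each event has conditional probability at most $\Pr\{|v_0|>V\}+CV^{D+1}e^{-\ell}$. A union bound over the at most $3^M$ pairs $(I,J)$ finishes the proof. ∎

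## Appendix C. A hypersurface from a Fatou–Bieberbach map

The first $D$ functions in the next lemma parametrize an attracting basin of a shift-like polynomial automorphism. This is the classical construction of Fatou and Bieberbach; see Rosay and Rudin (1988) and Bedford and Pambuccian (1998). We prove directly the properties that we need. In this appendix, coordinates are indexed by $0,\dots,D-1$.

**Lemma 7.** *Let $a=2^{-10}$ and $A=2a^{-D}$. There are entire functions $\Phi_j=\sum_{n\ge1}\Phi_{j,n}$ on $\mathbb C^D$, $j\ge0$, with $\Phi_{j,1}(w)=a^jw_{j\bmod D}$ and the following properties. Each $\Phi_{j,n}$ is a homogeneous polynomial of degree $n$ whose coefficients are nonnegative and sum to at most $(Aa^j)^n/(n!)^{10}$. Moreover,*
$$\Phi_j^2=a^D\Phi_{j-1}-\Phi_{j+D-1}\quad(j\ge1),\qquad\prod_{j\ge0}(1+|\Phi_j(w)|)\le e^{C|w|^{1/10}}.\tag{9}$$

**Proof.** For $n\ge2$, define recursively
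$$\Phi_{j,n}=\sum_{i\ge0}a^{-(i+1)D}\sum_{l=1}^{n-1}\Phi_{j+iD+1,\,l}\,\Phi_{j+iD+1,\,n-l}.$$
By induction, the coefficients are nonnegative and sum to $a^{jn}c_n$, where $c_1=1$ and
$$c_n=\frac{a^{n-D}}{1-a^{D(n-1)}}\sum_{l=1}^{n-1}c_lc_{n-l}.$$
The prefactor is at most $Aa^n$, and $\sum_l\binom nl^{10}\le2^{10n}=a^{-n}$. A second induction therefore gives $c_n\le A^{n-1}/(n!)^{10}$.

By definition, $a^D\Phi_{j,n}-\Phi_{j+D,n}$ is the part of $\Phi_{j+1}^2$ of degree $n$, also when $n=1$. This proves the identity in (9). Finally, with $x_j=2^{-j}(A|w|)^{1/10}$,
$$1+|\Phi_j(w)|\le\sum_{n\ge0}(x_j^n/n!)^{10}\le e^{10x_j}.$$
Taking the product over $j$ proves the inequality in (9). ∎

Let $L_i(z)=z_i^2+\sum_lz_l^2$ and $L=(L_0,\dots,L_{D-1})$. Let $\phi(x)=\exp(-1/(1-|x|^2))$ for $|x|<1$, and $\phi(x)=0$ otherwise.

**Lemma 8 (One-sided derivative bound).** *If $P$ is a product of $n\ge1$ of the forms $L_i$, with repetitions allowed, then*
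$$|P(\partial)\phi|\le C^n(n!)^6,\qquad P(\partial)\phi\ge-C^n(n!)^{10}\phi.$$

**Proof.** Fix $|x|<1$, and put $u=1/(1-|x|^2)$ and $\xi=-2u^2x$. For complex $\zeta$ with $|\zeta|\le1/(6u)$, a geometric series gives
$$\Big|\frac1{1-(x+\zeta)\cdot(x+\zeta)}-u+\xi\cdot\zeta\Big|\le19u^3|\zeta|^2.$$
Hence the analytic continuation of $\phi$ satisfies $\phi(x+\zeta)=\phi(x)e^{\xi\cdot\zeta}R(\zeta)$, where $R(0)=1$ and $|R|\le C$ on the polydisc of radius $cu^{-3/2}$.

Cauchy's estimate on the smaller polydisc of radius $cu^{-2}$ gives
$$|P(\partial)\phi(x)|\le C^n(2n)!\,u^{4n}\phi(x).$$
Since $u^{4n}e^{-u}\le(4n)!$, the first claim follows. So does the second when $u\le C_1n^2$, for any fixed $C_1\ge2$.

Suppose that $u>C_1n^2$. Then $|\xi|\ge u^2$, and
$$P(\partial)\phi(x)=\phi(x)\,[P(\xi+\partial)R](0).$$
As $L_i(\xi)\ge|\xi|^2$, the coefficients of $\eta\mapsto L_i(\xi+\eta)/L_i(\xi)$ are bounded in modulus by those of $(1+2\sum_l\eta_l/|\xi|)^2$. The derivatives of $R$ of order $j$ at $0$ are at most $Cj!(u^{3/2}/c)^j$ in modulus. Therefore
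$$\Big|\frac{P(\partial)\phi(x)}{P(\xi)\phi(x)}-1\Big|\le C\sum_{j=1}^{2n}\binom{2n}j\Big(\frac{2D}{u^2}\Big)^jj!\Big(\frac{u^{3/2}}c\Big)^j\le C\sum_{j\ge1}\Big(\frac{Cn}{\sqrt u}\Big)^j.$$
For large $C_1$ this is less than $1$, so $P(\partial)\phi(x)>0$. ∎

Call an entire function *symmetric* if it is even and is real on $\mathbb R^D$.

**Proposition 9.** *There are a point $z_*\in\mathbb R^D$ and a map $\Psi=(G,\Psi_1,\dots,\Psi_{D-1})$ with symmetric entire components such that:*

1. *$\Psi(z_*)=0$, and the Jacobian of $\Psi$ at $z_*$ is invertible.*
2. *$G\widetilde\phi=\widetilde\psi$ for an even continuous function $\psi\ge\phi/2$ supported in $B_1$.*
3. *$|G(z)|\le Ce^{C|z|^{1/5}}$. Each monomial $\Psi^{\mathbf j}$ is a finite sum $\sum_{i\ge0}G^iE_i$, where the $E_i$ are symmetric and $\sum_i|E_i(z)|\le C^{|\mathbf j|}e^{C|z|^{1/5}}$ on $\mathbb C^D$.*

The point of part 3 is that the growth of the $E_i$ in $z$ does not increase with the degree $|\mathbf j|$.

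**Proof.** Fix $w_*=(-t_*,\dots,-t_*)$ with $t_*>0$ so small that $c_0=-\Phi_0(w_*)>0$ and the Jacobian of $(\Phi_0,\dots,\Phi_{D-1})$ at $w_*$ is invertible. For $\mu>0$, put
$$H_j(z)=\Phi_j(-\mu L(z)),\qquad G=1+\frac{H_0}{c_0},\qquad\psi=\phi+\frac1{c_0}\sum_{n\ge1}\mu^n\Phi_{0,n}(L(\partial))\phi.$$
By Lemmas 7 and 8, the series converges uniformly, and $\widetilde\psi=G\widetilde\phi$. Because the coefficients of $\Phi_{0,n}$ are nonnegative,
$$\psi\ge\Big(1-c_0^{-1}\sum_{n\ge1}(CA\mu)^n\Big)\phi.$$
Fixing a small $\mu$ proves part 2.

Let every coordinate of $z_*$ equal $\sqrt{t_*/(\mu(D+1))}$, so that $-\mu L(z_*)=w_*$. The Jacobian of $L$ at $z_*$ is a positive multiple of $I+\mathbf 1\mathbf 1^\top$. Setting $\Psi_j=H_j-H_j(z_*)$ for $1\le j<D$ proves part 1.

For part 3, expand $\Psi^{\mathbf j}$ into monomials in $H_0,\dots,H_{D-1}$. The absolute values of the coefficients sum to at most $C^{|\mathbf j|}$. Whenever a monomial contains $H_j^2$ with $j\ge1$, replace this square by $a^DH_{j-1}-H_{j+D-1}$, using (9). This yields two monomials, each with one factor fewer and no larger coefficient.

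After at most $|\mathbf j|$ rounds, every monomial has the form $H_0^i\prod_{j\in S}H_j$, where $i\le|\mathbf j|$ and $S$ is a finite set of distinct positive integers. Now substitute $H_0=c_0(G-1)$. The absolute values of the coefficients still sum to at most $C^{|\mathbf j|}$. By (9), $|H_0|$ and every product $\prod_{j\in S}|H_j|$ are at most $e^{C|z|^{1/5}}$. ∎

## Appendix D. Probability measures annihilating all the features

Let $k\ge1$ and $\ell\ge\max\{\ell_0,\log k\}$ be integers, where $\ell_0$ is a large constant. Put $M_0=k^D\ell^{D-1}$.

We use the following form of the Paley–Wiener theorem (Stein and Weiss, 1971, Chapter III). An entire function that is $O(e^{R|z|})$ on $\mathbb C^D$ and square integrable on $\mathbb R^D$ is the Fourier transform of a function supported in $B_R$.

**Lemma 10 (Interpolation).** *There are points $z_0^\circ,\dots,z^\circ_{M_0-1}\in B_C$ and constants $C_1,C_2\ge1$ with the following property. Let $z_m\in\mathbb R^D$ satisfy $|z_m-z_m^\circ|\le e^{-C_1\ell}$ for all $m$. Then $|G(z_m)|\le e^{-\ell}$, and for any real numbers $a_m$ there is a real continuous function $h$ with*
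$$\widetilde h(z_m)=a_m\ \text{ for all }m,\qquad\operatorname{supp}h\subset B_{C_2k},\qquad\|h\|_\infty\le e^{C_2k\ell}\max_m|a_m|.$$

**Proof.** Put $n=k\ell$, so that $n\le e^{2\ell}$ and $M_0=kn^{D-1}\le e^{2D\ell}$. We may assume $\max_m|a_m|\le1$.

*Choice of the points.* Fix $\sigma\in(0,1]$ such that the real local inverse of $\Psi$ at $z_*$ is defined near $[-\sigma,\sigma]^D$, and take $\ell_0\ge\log(1/\sigma)$. In the box
$$\mathcal B=[-e^{-\ell},e^{-\ell}]\times[-\sigma,\sigma]^{D-1},$$
take the product grid of rescaled zeros of Chebyshev polynomials, with $k$ nodes in the first coordinate and $n$ in each other coordinate. Let the $z_m^\circ$ be the images of the grid points under the local inverse of $\Psi$. The grid is at distance at least $e^{-C\ell}$ from the boundary of $\mathcal B$.

*Polynomial interpolation.* Let $P$ be the tensor-product polynomial that interpolates the values $a_m$ on the grid. By discrete orthogonality, its $M_0$ Chebyshev coefficients have modulus at most $2^D$. The Chebyshev polynomial $T_j$ satisfies $|T_j'|\le j^2$ on $[-1,1]$, and the absolute values of its monomial coefficients sum to at most $3^j$. Hence $P$ is $e^{C\ell}$-Lipschitz on $\mathcal B$, and the absolute values of its monomial coefficients sum to at most
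$$2^DM_0(3e^\ell)^k(3/\sigma)^{(D-1)n}\le e^{Cn}.$$
For large $C_1$, we therefore have $\Psi(z_m)\in\mathcal B$ and $|P(\Psi(z_m))-a_m|\le1/4$. In particular, $|G(z_m)|\le e^{-\ell}$.

*Reduction of the growth.* The degree of $P$ is at most $Dn$. By Proposition 9, we can write $P\circ\Psi=\sum_iG^iE_i$ with $\sum_i|E_i(z)|\le\exp(Cn+C|z|^{1/5})$. Discard the terms with $i\ge C_3k$. At $z_m$ they contribute at most $e^{-C_3n+Cn}$, which is at most $1/4$ for a large constant $C_3$. The remaining symmetric function $E$ satisfies $|E(z_m)-a_m|\le1/2$ and
$$|E(z)|\le\exp(Cn+Ck|z|^{1/5}).\tag{10}$$
Apply the same construction to the residual values, repeatedly, and add the results. The bounds halve at each step, so the series converges locally uniformly. Its sum is symmetric, satisfies (10) with a larger $C$, and interpolates the data exactly.

*Band limitation.* Following Ingham (1934), let
$$\chi(z)=\prod_{i}\prod_{j\ge j_0}\frac{\sin(z_i/j^2)}{z_i/j^2},$$
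where $i$ runs over the coordinates of $z$. Choose the constant $j_0$ so that $\chi\ge1/2$ on a fixed ball containing all the interpolation points. We have $|\chi(z)|\le e^{C|z|}$ on $\mathbb C^D$. On $\mathbb R^D$, we have $|\chi(z)|\le Ce^{-c|z|^{1/2}}$, since each factor with $j^2\le|z_i|/e$ has modulus at most $1/e$.

Let $E$ interpolate the values $a_m/\chi(z_m)^k$ exactly. These values have modulus at most $2^k$, so (10) still holds. Then $E\chi^k$ is symmetric and takes the values $a_m$. It is bounded by $e^{Cn+Ck|z|}$ on $\mathbb C^D$, and by $e^{Cn-c|z|^{1/2}}$ on $\mathbb R^D$. By the Paley–Wiener theorem and Fourier inversion, it equals $\widetilde h$ for a function $h$ with the stated properties. ∎

**Proposition 11 (Annihilating measure).** *There are points $v_0^\circ,\dots,v_{M_0-1}^\circ\in B_{Ck}$ such that, whenever $|v_m-v_m^\circ|\le e^{-C_1\ell}$ for all $m$, some probability measure $\nu$ on $B_{r_0}$ has $\widetilde\nu(v_m)=0$ for all $m$.*

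**Proof.** Put $J=\lceil4C_2\rceil k$, $v_m^\circ=Jz_m^\circ/r_0$ and $z_m=r_0v_m/J$. Then Lemma 10 applies to the points $z_m$.

The convolution power $\psi^{*J}$ is nonnegative and supported in $B_J$. We claim that $\psi^{*J}(x)\ge c^J$ for $x\in B_{J/4}$. Indeed, restrict the convolution integral to paths from $0$ to $x$ whose $j$th point lies within $1/8$ of $jx/J$. All increments then lie in $B_{1/2}$, where $\psi\ge\phi/2\ge c$.

Apply Lemma 10 to the real numbers $a_m=\widetilde\psi(z_m)^J$. Since $\widetilde\psi=G\widetilde\phi$, we have $|a_m|\le(Ce^{-\ell})^J$. The resulting $h$ is supported in $B_{J/4}$, and
$$\|h\|_\infty\le e^{J\ell/4}(Ce^{-\ell})^J<c^J$$
if $\ell_0$ is large. Thus $\psi^{*J}-h$ is nonnegative and not identically zero, and its Fourier transform vanishes at every $z_m$. Normalize it and push it forward under $x\mapsto r_0x/J$. ∎

**Lemma 12 (From annihilation to misclassification).** *Suppose that a probability measure $\nu$ on $B_{r_0}$ satisfies $|\widetilde\nu(v_m)|\le\eta$ for all $m<M$. Then every $\alpha$ satisfies*
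$$\rho_{\mathcal X}\{s\hat f_{v,\alpha}\le\eta\sqrt M\|\alpha\|_2\}\ge c/M.$$

**Proof.** By Carathéodory's theorem in $\mathbb C^M=\mathbb R^{2M}$, we may replace $\nu$ by a probability measure with at most $2M+1$ atoms $\xi_j\in B_{r_0}$, without changing the numbers $\widetilde\nu(v_m)$. For every $x$,
$$\Big|\int\hat f_{v,\alpha}(x+\xi)\,d\nu(\xi)\Big|=\Big|\operatorname{Re}\sum_m(\alpha_{2m}-i\alpha_{2m+1})e^{iv_m\cdot x}\,\widetilde\nu(v_m)\Big|\le\eta\sqrt M\|\alpha\|_2.$$

Let $x_*+B_{2r_0}$ be the ball of Assumption 2. By continuity, $s$ is constant on it. Let $S$ be the part of this ball where $s\hat f_{v,\alpha}\le\eta\sqrt M\|\alpha\|_2$. For each $x\in x_*+B_{r_0}$, some point $x+\xi_j$ lies in $S$. So $2M+1$ translates of $S$ cover a ball of radius $r_0$, and $\rho_{\mathcal X}(S)\ge c\operatorname{vol}(B_{r_0})/(2M+1)$. ∎

## Appendix E. Proof of Theorem 2

**Part 1.** The bound on $\|\alpha\|_2$ follows from (7), because $g$ ranges over a fixed finite set. Let $\ell=\lfloor c_1\Lambda(M,b)\rfloor$, with a small constant $c_1$.

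Under (2), take $V=\ell^{1/\beta}$. Then $V\ell=\ell^{1/\theta}$ and $V^D\ell^{D-1}=\ell^{(D-\theta)/\theta}$. For polynomial tails, take $V=e^{\ell/(D+2)}$. Then both $V\ell$ and $V^D\ell^{D-1}$ are at most $Ce^\ell$.

In either case, the hypotheses of Proposition 6 hold when $c_1$ is small and $M,b$ are large. Moreover,
$$\Pr\{|v_0|>V\}+CV^{D+1}e^{-\ell}\le Ce^{-c\ell}.$$
The bound of Proposition 6 is thus at most $e^{-cM\Lambda(M,b)}$. Proposition 3 completes this part.

**Part 2.** Let $\ell=\lceil\Lambda(M,\infty)\rceil$. Take $k=\lceil\ell^{1/\beta}\rceil$ under (2), and $k=M$ for polynomial tails. For large $M$, we have $\ell\ge\max\{\ell_0,\log k\}$ and $k^D\ell^{D-1}\ge M$. Also, $p\ge e^{-C\ell}$ within distance $1$ of the points $v_m^\circ$ of Proposition 11. Therefore
$$\Pr\{|v_m-v_m^\circ|\le e^{-C_1\ell}\text{ for all }m<M\}\ge e^{-CM\ell}.$$
On this event, apply Proposition 11, with $v_m=v_m^\circ$ for the unused indices, and then Lemma 12 with $\eta=0$. For every $\alpha$, we obtain
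$$\mathcal R(\hat f_{v,\alpha})-\mathcal R^*\ge\delta\,\rho_{\mathcal X}\{s\hat f_{v,\alpha}\le0\}\ge c/M.$$

**Part 3.** If $\Lambda(M,b)=\Lambda(M,\infty)$, the event of Part 2 suffices. Otherwise, take $k=\lceil b^{1-\theta}\rceil$ and $\ell=2b^\theta$ under (2), or $k=\lceil b\rceil$ and $\ell=2$ for polynomial tails. Fix a unit vector $w$. Since $(1-\theta)\beta=\theta$, all the frequencies lie within $e^{-\ell}$ of $(\pi k/(2r_0))w$ with probability at least $e^{-CM\Lambda(M,b)}$.

Let $\nu$ be the law of a sum of $k$ independent symmetric steps $\pm r_0w/k$. On this event,
$$|\widetilde\nu(v_m)|=|\cos(r_0\,w\cdot v_m/k)|^k\le e^{-k\ell}\le e^{-2b}.$$
Lemma 12 with $\eta=e^{-2b}$ gives the claim, because $\eta\sqrt M\|\alpha\|_2\le e^{-b}<1/2$.

**Part 4.** Let $\rho'$ be $\rho$ with its labels reversed. For any classifier, the excess errors under $\rho$ and $\rho'$ sum to at least $\mathbb E|f^*(X)|\ge\delta$. Both $\rho^{\otimes N}$ and $\rho'^{\otimes N}$ dominate the measure $(\min\{\rho,\rho'\})^{\otimes N}$, whose mass is $(\mathbb E[1-|f^*(X)|])^N$. Integrating against this measure proves the claim. ∎

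We remark that adding an intercept to (1) does not affect Part 2, provided that each class contains a ball as in Assumption 2. With $\eta=0$, the average in Lemma 12 then equals the intercept, which is zero or has the wrong sign on one of the two balls.
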